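# CONTINUAL MAXIMA OF QUASIDIFFERENTIABLE FUNCTIONS: WHICH FUNCTIONS ARISE, AND WHEN THE DERIVATIVE FORMULA SURVIVES

Claude

*Autonomous unpublished manuscript*

## PREFACE

Demyanov and Zabrodin found the directional derivative of a maximum of quasidifferentiable functions over a continuum, assuming that the maximizers are stable. This paper examines what happens without that assumption.

Every Lipschitz function on an $n$-dimensional cube is shown to be the maximum, over a fixed $n$-dimensional cube, of a Lipschitz and everywhere quasidifferentiable function. Fewer than $n$ variables do not suffice in general. With more variables, the function being maximized can be taken strongly concave in them, or strictly concave with a Lipschitz gradient, while the derivative formula fails at every point.

Strong concavity and a Lipschitz gradient together restore the formula outside a σ-porous set, in every finite dimension. Here the data need only be Lipschitz and directionally differentiable in the parameter. Finitely many concave constraints with Lipschitz gradients are allowed under Slater's condition.

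## 1. INTRODUCTION

A function is quasidifferentiable at a point if its directional derivative there is the sum of a sublinear and a superlinear function [2]. Finite maxima and minima preserve this property. Minimax and parametric problems, however, lead to the continual maximum

$$f(x)=\max_{y\in G(x)}\phi(x,y),\qquad x\in E_n,\quad G(x)\subset E_m. \tag{1}$$

Let $R(x)$ be the set of maximizers. Let $\Gamma(y)$ be the closure of the set of $q$ such that $y+tq\in G(x+tg)$ for all small $t\ge0$. Demyanov and Zabrodin [1] proved that

$$f'(x;g)=\sup_{y\in R(x)}\ \sup_{q\in\Gamma(y)}\phi'(x,y;g,q). \tag{2}$$

Their main assumption, Condition 2 of [1], is that maximizers at $x+tg$ approach maximizers at $x$ at the rate $O(t)$. They gave an example in which this condition and (2) fail at a point. They also stated that $f$ need not be quasidifferentiable.

Other results on (1) use additional structure. Danskin [3] assumes smooth dependence on $x$. Gol'shtein [4] and Hogan [5] treat convex programs that are smooth or convex in the parameter. Gauvin and Janin [6] study directional stability of the maximizers for smooth programs. The almost-everywhere envelope theorem of Milgrom and Segal [7] requires differentiability in the parameter. Pauwels [8], and Bolte, Pauwels and Traoré [9], obtain conservative gradients for data definable in an o-minimal structure, and show by examples that their subdifferential formulas can fail without definability.

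Two questions remain. Which functions have the form (1) with $\phi$ quasidifferentiable? Can concavity in $y$ replace the stability condition? We prove the following.

* For a fixed compact $G$ and a Lipschitz, everywhere quasidifferentiable $\phi$, the functions (1) on a cube are exactly the Lipschitz functions. The least $m$ that suffices for all of them is $n$ (Theorem 2).
* For larger $m$, all Lipschitz functions still arise when $\phi(x,\cdot)$ is uniformly concave of order $a\ge2$ and has a Hölder gradient of order $b-1\in(0,1]$, unless $a=b=2$. Formula (2) can then fail at every point and in every direction (Theorem 3).
* When $a=b=2$, formula (2) holds and $f$ is differentiable outside a σ-porous set. The set $G(x)$ may be given by finitely many concave constraints with Lipschitz gradients satisfying Slater's condition (Theorem 4).

## 2. AUXILIARY RESULTS

Put $X=[-1,1]^n$. Cubes are closed, with edges parallel to the axes. "Differentiable" means Fréchet differentiable, and "null" means of Lebesgue measure zero. Fix a smooth even probability density $\omega$ supported in the unit ball of $E_n$. The letters $c,C$ denote positive constants, which in this section depend only on $n$.

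Our aim is to place a given null set among the values that a differentiable map takes at points where its derivative vanishes.

**Lemma 1.** *Let $N\subset E_n$ be null and let $\varepsilon>0$. There exist an open set $O\supset N$ and an everywhere differentiable map $v:E_n\to E_n$ such that*

$$\|Dv\|\le C\ \text{ on }E_n,\qquad \operatorname{div}v\ge\tfrac12\ \text{ on }O,\qquad |v|\le\varepsilon\ \text{ on }2X.$$

*Proof.* Norms of functions are taken in $L^{n+2}(E_n)$. For $u\in C_c^\infty$, let $Tu$ be the gradient of the Newtonian potential of $u$, shifted so that $Tu(0)=0$. Then $\operatorname{div}Tu=u$, and $\|DTu\|\le C\|u\|$ by the Calderón–Zygmund inequality [10]. Put

$$Su(x)=\sup_{x'\ne x}\frac{|Tu(x')-Tu(x)|}{|x'-x|}.$$

By Morrey's inequality, $(Su)^{n+1}$ is at most $C$ times the Hardy–Littlewood maximal function of $|DTu|^{n+1}$. The maximal theorem, and Morrey's inequality again, give

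$$\|Su\|\le C_0\|u\|,\qquad |Tu(x)|\le C|x|^{2/(n+2)}\|u\|. \tag{3}$$

Every measurable $H:E_n\to[0,\infty]$ with $\|H\|<\eta$ is dominated at every point by a series of nonnegative $C_c^\infty$ functions whose norms have sum less than $2\eta$. To see this, take a lower semicontinuous majorant of norm less than $\eta$. Write it as an increasing limit of nonnegative $C_c^\infty$ functions, and pass to a rapidly convergent subsequence.

Fix a small $\delta>0$. Let $\mathcal U_0$ be such a series for the function equal to $\infty$ on $N$ and $0$ elsewhere, with sum of norms less than $\delta$. Given $\mathcal U_k$ with sum of norms less than $2^{-k}\delta$, let $\mathcal U_{k+1}$ be such a series for $(4C_0)^{-1}\sum_{u\in\mathcal U_k}Su$. By (3), its sum of norms can be taken less than $2^{-k-1}\delta$. List all these functions as $u_1,u_2,\dots$ and put $U=\sum u_i$. Then $U$ is lower semicontinuous, $U=\infty$ on $N$, and

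$$\sum_i\|u_i\|<2\delta,\qquad \sum_iSu_i\le4C_0U\quad\text{everywhere}. \tag{4}$$

The series $w=\sum Tu_i$ converges locally uniformly and in $W^{1,n+2}_{\rm loc}$. Almost everywhere, $\operatorname{div}w=U$ and $\|Dw\|\le4C_0U$. If $U(x)<\infty$, then

$$|w(x')-w(x)|\le4C_0U(x)|x'-x|\qquad\forall x'. \tag{5}$$

Moreover $w$ is differentiable at such an $x$, since the difference quotients of the tail of the series are bounded by $\sum_{i>k}Su_i(x)\to0$.

The set $O=\{U>1\}$ is open, contains $N$, and has measure at most $(2\delta)^{n+2}$. Thus $d(x)=\operatorname{dist}(x,E_n\setminus O)\le1$ if $\delta$ is small. Let $\rho$ be a regularized distance [10, Ch. VI]: it is smooth on $O$, with $cd\le\rho\le d$ and $|\nabla\rho|\le C$. For a small $\theta>0$ depending only on $n$, define

$$v(x)=\int w(x+\theta\rho(x)\xi)\,\omega(\xi)\,d\xi,\qquad \bar U(x)=\int U(x+\theta\rho(x)\xi)\,\omega(\xi)\,d\xi.$$

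On $O$ the map $v$ is smooth, $\bar U\ge1$, and

$$Dv(x)=\int Dw(x+\theta\rho\xi)\,(I+\theta\,\xi\otimes\nabla\rho)\,\omega(\xi)\,d\xi.$$

Hence $\operatorname{div}v\ge(1-C\theta)\bar U\ge\frac12$ and $\|Dv\|\le C\bar U$. Let $\hat x$ be a point of $E_n\setminus O$ nearest to $x$. Integration by parts and (5) at $\hat x$ give

$$\bar U(x)=-\frac1{\theta\rho}\int\big(w(x+\theta\rho\xi)-w(\hat x),\nabla\omega(\xi)\big)\,d\xi\le\frac{Cd}{\theta\rho}\le C.$$

Now let $x\notin O$. Insert the first-order expansion of $w$ at $x$ into the formula for $v(x')$. Since $\rho(x')\le|x'-x|$ and $\omega$ is even, $v$ is differentiable at $x$ with $Dv(x)=Dw(x)$. This has norm at most $4C_0$. Finally, $|v|\le C\delta$ on $2X$ by (3) and (4). ∎

**Lemma 2.** *Let $N\subset X$ be null. There exist an everywhere differentiable $C$-Lipschitz map $P:E_n\to E_n$ supported in the interior of $3X$, a nonempty compact set $F\subset2X$, and countably many pairs of cubes $Q_j\subset2X\setminus F$, $D_j\subset X$, such that:*

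(a) *the $Q_j$ are pairwise disjoint, locally finite in $E_n\setminus F$, and $\operatorname{diam}Q_j\le C\operatorname{dist}(Q_j,F)^2$;*

(b) *the edge of $Q_j$ is six times that of $D_j$, and $P$ maps all of $Q_j$ to the centre $c_j$ of $D_j$;*

(c) *$P(F)\cap N=\emptyset$ and $P(F)\cup\bigcup_jD_j=X$.*

*Proof.* Take $v$ from Lemma 1. For a small $t>0$ depending only on $n$, the map $x+tv(x)$ is a 2-bi-Lipschitz homeomorphism of $E_n$, with Jacobian at least $1+t/4$ on $O$. Choose $k$ with $(1+t/4)^k\ge24^n$. Compose $k$ such maps, each constructed for the image of $N$ under the preceding ones, and each moving points of $2X$ by at most $1/k$.

We obtain an everywhere differentiable $C_1$-bi-Lipschitz homeomorphism $\Phi$, where $C_1=2^k$. It satisfies $\Phi(X)\subset2X$ and $\det D\Phi\ge24^n$ on an open set $O\supset N$. Its inverse is also everywhere differentiable. After deleting a point from $O$, we may assume that $F_0=X\setminus O$ is nonempty. Put $F=\Phi(F_0)$.

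Consider the maximal dyadic subcubes $W$ of $X$ with

$$\operatorname{diam}W\le\operatorname{dist}(W,F_0)^2. \tag{6}$$

They have disjoint interiors, cover $X\setminus F_0$, and are locally finite outside $F_0$. Fix an integer $M>48\sqrt n\,C_1$.

Let $W$ have edge $\ell$, and let $W'$ be the concentric cube of edge $\ell/2$. The set $\Phi(W')$ has measure at least $(12\ell)^n$. Its distance from the complement of $\Phi(\operatorname{int}W)$ is at least $\ell/(4C_1)$. Hence, in a grid of cubes of edge $12\ell/M$, at least $M^n$ cubes meet $\Phi(W')$, and all of those lie in $\Phi(\operatorname{int}W)$.

Choose $M^n$ of them, denoted $\tilde Q_j$. Match them one-to-one with the $M^n$ cubes $D_j$ of edge $\ell/M$ that partition $W$. Let $Q_j$ be concentric with $\tilde Q_j$ and half as large. Do this for every $W$. Property (a) follows from (6).

Let $P_0$ be $\Phi^{-1}$ multiplied by a smooth cutoff that equals $1$ on $2X$ and is supported in the interior of $3X$. Let $\chi_j$ be a smooth cutoff equal to $1$ on $Q_j$ and supported in the interior of $\tilde Q_j$, with $|\nabla\chi_j|\le CM/\ell$. Set

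$$P=P_0+\sum_j\chi_j\,(c_j-P_0).$$

On $\tilde Q_j$, both $c_j$ and $P_0$ lie in $W$, so $|c_j-P_0|\le\operatorname{diam}W$. Thus $P$ is differentiable outside $F$, with $\|DP\|\le C$. For $y\in F$, (6) gives $|P(y')-P_0(y')|\le C|y'-y|^2$, so $DP(y)=DP_0(y)$. Property (b) holds by construction, and (c) holds because $P(F)=F_0$. ∎

**Theorem 1.** *For every null set $N\subset X$ there exist an everywhere differentiable Lipschitz map $p:E_n\to E_n$ and a compact set $K\subset3X$ such that $p(K)=X$, and $Dp(y)=0$ whenever $y\in K$ and $p(y)\in N$.*

*Proof.* We construct a tree of pairs of cubes $(Q,D)$, with root $(3X,X)$ in generation $0$. Given a pair, let $\iota_Q:3X\to Q$ and $\iota_D:X\to D$ be the bijections composed of a dilation and a translation. Apply Lemma 2 to $\iota_D^{-1}(N\cap D)$, and put

$$P_Q=\iota_D\circ P\circ\iota_Q^{-1}-\iota_D(0),\qquad F_Q=\iota_Q(F).$$

The children of $(Q,D)$ are the pairs $(\iota_Q(Q_j),\iota_D(D_j))$.

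By (b), the ratio of the edge of $D$ to that of $Q$ is $2^{-k}/3$ in generation $k$. Hence $P_Q$ is $C2^{-k}$-Lipschitz, and it is supported in the interior of $Q$. The cubes $Q$ of one generation are disjoint. Therefore the sum $p_k$ of their maps $P_Q$ is $C2^{-k}$-Lipschitz and bounded by $C2^{-k}$. Define $p=\sum_kp_k$. By induction,

$$p_0+\dots+p_{k-1}\ \text{ equals the centre of }D\text{ on }Q \tag{7}$$

for every pair of generation $k$.

Let $K_\infty$ be the set of points that lie in a cube $Q$ of every generation, and let $K=K_\infty\cup\bigcup_QF_Q$. By (a) and induction, each $Q$ has a neighbourhood that meets no cubes of the tree except $Q$, its ancestors and its descendants. This neighbourhood can also be chosen to avoid $F_{Q'}$ for every proper ancestor $Q'$.

The union of $F_Q$ and the children of $Q$ is closed. So if a limit point $y$ of $K$ lies outside $K_\infty$, it belongs to $F_Q$, where $Q$ is the last cube containing $y$. Thus $K$ is compact.

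If $y\in K_\infty$, then $y$ is interior to its cube of generation $k$. By (7), $p$ is $C2^{-k}$-Lipschitz near $y$. This holds for every $k$, so $Dp(y)=0$.

Next let $y\in3X\setminus K_\infty$, and let $Q$ be the last cube containing it. Near $y$, the map $p$ is a finite sum of differentiable maps plus the contribution $r$ of the descendants of $Q$. This contribution vanishes outside the children $Q'$ of $Q$, and $|r|\le C\operatorname{diam}Q'$ on $Q'$. By (a), either $r=0$ near $y$, or $y\in F_Q$ and $r(y')=O(|y'-y|^2)$. In both cases $p$ is differentiable at $y$. Outside $3X$ it vanishes.

By (7) and (c), $p(F_Q)\subset D\setminus N$, and each point of $D\setminus p(F_Q)$ lies in the second cube of a child of $(Q,D)$. Consequently each $x\in X$ either belongs to some $p(F_Q)$ or lies in all the cubes $D$ of an infinite branch. In the second case the cubes $Q$ of that branch shrink to a point $y\in K_\infty$, and $p(y)=x$ by (7). Also $p(K_\infty)\subset X$ by (7). Finally, $y\in K$ and $p(y)\in N$ imply $y\in K_\infty$. ∎

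*Remark 1.* The proof of Lemma 1 combines the iteration of Rubio de Francia [11] with Lipschitz truncation as in [12]. De Masi and Marchese [13] construct Lipschitz fields with prescribed divergence on a compact set that carries most of a singular measure. We need an inequality at every point of a null set, together with differentiability everywhere.

For $n=1$, the conclusion needed below follows from the Zahorski–Choquet theorem on differentiable parametrizations of rectifiable curves (see [14]). Nested-cube constructions of singular maps from a space of higher dimension are classical; see Kaufman [15]. In Theorem 1 the two dimensions are equal.

## 3. QUASIDIFFERENTIABLE CASE

Let $\mathcal F$ be the complete metric space of 1-Lipschitz functions on $X$, with the uniform distance. A property is *typical* if it fails only on a set of first category. A maximum of a Lipschitz function over a fixed compact set is Lipschitz. The converse takes the following sharp form.

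**Theorem 2.** (i) *Let $f$ be $L$-Lipschitz on $X$. There exist everywhere differentiable Lipschitz maps $h:E_n\to E_1$ and $p:E_n\to E_n$ such that*

$$f(x)=\max_{y\in3X}\phi(x,y)\quad\forall x\in X,\qquad \phi(x,y)=h(y)-L|x-p(y)|. \tag{8}$$

*The function $\phi$ is Lipschitz and quasidifferentiable at every point of $E_{2n}$.*

(ii) *A typical $f\in\mathcal F$ has no representation $f(x)=\max_{y\in G}\phi(x,y)$ in which $G\subset E_m$ is compact, $m<n$, $\phi$ is Lipschitz on $X\times G$, and each $\phi(\cdot,y)$ is directionally differentiable in $\operatorname{int}X$.*

*Proof.* (i) Extend $f$ to an $L$-Lipschitz function on $E_n$. By Rademacher's theorem, the set $N$ of points of $X$ where $f$ is not differentiable is null. Take $p$ and $K$ from Theorem 1. Then $f\circ p$ is differentiable at every $y\in K$, because either $f$ is differentiable at $p(y)$ or $Dp(y)=0$.

Choose a smooth Lipschitz function $\tau\ge0$ whose zero set is $K$, and put

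$$h(y)=\int f(p(y)+\tau(y)\xi)\,\omega(\xi)\,d\xi-L\tau(y).$$

This function is Lipschitz, is differentiable outside $K$, and satisfies

$$f\circ p-2L\tau\le h\le f\circ p.$$

Since $\tau$ and $\nabla\tau$ vanish on $K$, it is differentiable on $K$ as well. We have $\phi(x,y)\le f(p(y))-L|x-p(y)|\le f(x)$, with equality if $y\in K$ and $p(y)=x$. This proves (8).

Where $x\ne p(y)$, the function $\phi$ is differentiable. Where $x=p(y)$,

$$\phi'(x,y;g,q)=(\nabla h(y),q)-L|g-Dp(y)q|,$$

which is superlinear in $[g,q]$.

(ii) Let $\mathcal V_k$ consist of the pairs $[f,x]\in\mathcal F\times\operatorname{int}X$ for which some positive $r<\min\{1/k,\operatorname{dist}(x,\partial X)\}$ satisfies

$$f(x+rg)<f(x)-(1-1/k)r\qquad\text{for all }|g|=1.$$

This set is open. It is dense, because $f$ can be replaced by $\max\{f,\ f(x)+\varepsilon-|\cdot-x|\}$. Call $x$ a *peak* of $f$ if $[f,x]\in\bigcap_k\mathcal V_k$. By the Kuratowski–Ulam theorem [16], the peaks of a typical $f$ form a residual subset of $X$.

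Suppose such an $f$ has the stated representation, for some $m$. Choose $y(x)\in R(x)$. Since $\phi(\cdot,y(x))\le f$ with equality at $x$, at every peak we have $\phi'(x,y(x);g,0)\le-|g|$. The difference quotients of a Lipschitz, directionally differentiable function converge uniformly on the unit sphere. Hence every peak belongs to one of the sets

$$A_k=\{x:\ \phi(x',y(x))\le f(x)-\tfrac12|x'-x|\ \text{ for all }x'\in X\text{ with }|x'-x|\le1/k\}.$$

By Baire's theorem, some $A_k$ is dense in a ball of diameter less than $1/k$. For $x,x'\in A_k$ in this ball, adding the two defining inequalities gives

$$|x-x'|\le\phi(x,y(x))-\phi(x,y(x'))+\phi(x',y(x'))-\phi(x',y(x))\le C|y(x)-y(x')|.$$

So, for all small $\delta$, the bounded set $G$ contains at least $c\delta^{-n}$ points at mutual distances at least $\delta$. This forces $m\ge n$. ∎

*Remark 2.* The familiar identity $f(x)=\max_{y\in X}\{f(y)-L|x-y|\}$ does not prove (i), since the function being maximized is as irregular in $y$ as $f$ itself. The content of (8) is joint quasidifferentiability at every point, with no increase in the number of variables.

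## 4. CONCAVE CASE

Let $B\subset E_m$ be an open ball and let $1<b\le2\le a$. We say that $\phi$ has *type $(a,b)$* on $X\times B$ if $\phi(x,\cdot)$ is differentiable and, uniformly in $x\in X$ and $y,y'\in B$,

$$\big(\nabla_y\phi(x,y)-\nabla_y\phi(x,y'),\,y'-y\big)\ge c|y-y'|^a,\qquad |\nabla_y\phi(x,y)-\nabla_y\phi(x,y')|\le C|y-y'|^{b-1}. \tag{9}$$

Thus $a=2$ means strong concavity, and $b=2$ means a Lipschitz gradient. From now on, constants may depend on the data.

We shall use a consequence of Taylor's formula. If $|u|\le\delta$ on the ball of radius $\rho$ about $y$, and $\nabla u$ is $(b-1)$-Hölder there, then

$$|\nabla u(y)|\le2\delta/\rho+C\rho^{b-1}. \tag{10}$$

The next lemma provides the future maximizers. Its lacunary series are of the kind used in Assouad's embedding theorem [17].

**Lemma 3.** *Let $0<\alpha<\gamma<1$. For some $m=kn$, with $k$ depending only on $\alpha$ and $\gamma$, there exist bounded maps $y,\nu:X\to E_m$ such that*

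$$|y(x)-y(t)|\le C|x-t|^\alpha,\qquad \big(\nu(t),\,y(x)-y(t)\big)\ge|x-t|^\gamma\qquad\forall x,t\in X. \tag{11}$$

*Proof.* It suffices to treat $n=1$ and apply the result to each coordinate. Put $\beta=\gamma-\alpha$, fix a large integer $J$, and identify $\mathbb C$ with $E_2$. For $j=1,\dots,J$ define

$$v_j(x)=\sum_{l\equiv j}2^{-\alpha l}e^{i2^lx},\qquad q_j(t)=\sum_{k\equiv j}2^{-\beta k}e^{i2^kt},$$

where $k,l\ge0$ and congruences are modulo $J$. These functions are bounded, and the $v_j$ are $\alpha$-Hölder. Define also

$$v_0(x)=\sum_{k\equiv l}2^{-\beta k-\alpha l}\,\operatorname{Re}\int_0^xe^{-i2^ks}\,d(e^{i2^ls}).$$

The real parts vanish for $k=l$ and are bounded by $4$ for $k\ne l$, so the series converges absolutely. We have

$$\Delta(t,x):=v_0(x)-v_0(t)-\sum_{j=1}^J\big(q_j(t),v_j(x)-v_j(t)\big)=\sum_{k\equiv l}2^{-\beta k-\alpha l}I_{kl},$$

where

$$I_{kl}=\operatorname{Re}\int_t^x\big(e^{-i2^ks}-e^{-i2^kt}\big)\,d(e^{i2^ls}).$$

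Let $\delta=|x-t|\in(0,2]$ and $\mu_k=\min\{1,2^k\delta\}$. The diagonal terms are $I_{kk}=1-\cos(2^k\delta)\ge0$. Choosing $k$ with $1\le2^k\delta\le2$ shows that they contribute at least $c\delta^\gamma$, with $c$ independent of $J$. They contribute at most $C\delta^\gamma$.

For $k\ne l$ we have $|I_{kl}|\le6\mu_k\mu_l$. If $2^l\delta\le1$, this follows by bounding the integrand. If $2^l\delta>1$ and $2^k\delta\ge1$, it follows by explicit integration. In the remaining case, integration by parts gives $|I_{kl}|\le2\cdot2^k\delta$.

Write $\delta=2^{-k_0}$ and $\sigma=\min\{\alpha,\beta,1-\alpha,1-\beta\}$. Then

$$2^{-\beta k-\alpha l}\mu_k\mu_l\le\delta^\gamma\,2^{-\sigma(|k-k_0|+|l-k_0|)}.$$

Every off-diagonal term has $|k-l|\ge J$. So their total is at most $C2^{-\sigma J/2}\delta^\gamma$ in absolute value, with $C$ independent of $J$.

For large $J$ it follows that $c\delta^\gamma\le\Delta(t,x)\le C\delta^\gamma$. The upper bound shows that $v_0$ is $\alpha$-Hölder. Take $y=[v_0,v_1,\dots,v_J]$ and $\nu=c^{-1}[1,-q_1,\dots,-q_J]$. ∎

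**Theorem 3.** *Let $1<b\le2\le a$, $(a,b)\ne(2,2)$, and $1/a\le\alpha<1/b$. There exist a dimension $m$, a closed ball $G$ inside an open ball $B\subset E_m$, and an $\alpha$-Hölder map $y(\cdot):X\to\operatorname{int}G$ with the following property. For each $f\in\mathcal F$ there is a Lipschitz function $\phi$ of type $(a,b)$ on $X\times B$ such that*

$$f(x)=\max_{y\in G}\phi(x,y),\qquad R(x)=\{y(x)\}\qquad\forall x\in X.$$

*The function $\phi$ is continuously differentiable outside the graph $Z$ of $y(\cdot)$, and on $Z$*

$$\phi'(x,y(x);g,q)=-3|g|\qquad\forall g,q. \tag{12}$$

*In particular, $\phi$ is everywhere quasidifferentiable, and (2) fails at every $x\in\operatorname{int}X$ for every $g\ne0$.*

*Proof.* Choose $\gamma\in(\alpha,1/b)$ and take $y(\cdot),\nu(\cdot)$ from Lemma 3. Choose balls $G\subset B$ with $y(X)\subset\operatorname{int}G$. Since $a\alpha\ge1$, there is $\varepsilon>0$ such that $\varepsilon|y(s)-y(t)|^a\le|s-t|$ on $X$.

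*Step 1: a concave function with the required values.* For $t\in X$ and $r\in[0,1]$, define on $E_n\times E_m$

$$\psi_{t,r}(x,y)=f(t)-3|x-t|+6(|x-t|-r)_++30r^{1-\gamma}\big(\nu(t),y-y(t)\big)-\varepsilon|y-y(t)|^a,$$

and let $\phi_0=\inf_{t,r}\psi_{t,r}$. This function is 3-Lipschitz in $x$ and locally Lipschitz in $y$. It is uniformly concave of order $a$ in $y$, because all the $\psi_{t,r}$ are, with a common constant.

Let $s\in X$ and $d=|s-t|$. By (11),

$$\psi_{t,r}(x,y(s))-f(s)+3|x-s|\ge-2d+3|x-s|-3|x-t|+6(|x-t|-r)_++30r^{1-\gamma}d^\gamma.$$

If $d\le6r$, the right side is at least $-5d+30\cdot6^{\gamma-1}d\ge0$. If $d>6r$, the inequality $|x-s|\ge d-|x-t|$ shows that it is at least $d-6r>0$. Hence

$$\phi_0(x,y(s))\ge f(s)-3|x-s|. \tag{13}$$

Taking $t=s$ and $r=|x-s|$ gives, for $|x-s|\le1$ and all $y$,

$$\phi_0(x,y)\le f(s)-3|x-s|+C|x-s|^{1-\gamma}|y-y(s)|. \tag{14}$$

*Step 2: smoothing in $y$.* Put $b'=b/(b-1)\ge2$ and form the sup-convolution

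$$\phi_1(x,y)=\max_w\{\phi_0(x,y-w)-|w|^b\}.$$

It is 3-Lipschitz in $x$, and concave and differentiable in $y$. If $w$ attains the maximum, then $\xi=\nabla_y\phi_1(x,y)=-b|w|^{b-2}w$, and $\xi$ is a supergradient of $\phi_0(x,\cdot)$ at $y-w$.

Let $y',w',\xi'$ be a second such triple for the same $x$. Then

$$\big(\xi-\xi',\,(y'-w')-(y-w)\big)\ge c\,|(y'-w')-(y-w)|^a,\qquad(\xi-\xi',\,w'-w)\ge c|\xi-\xi'|^{b'}.$$

When $x,y,y'$ range over bounded sets, $w$ and $w'$ are bounded, and then also $(\xi-\xi',w'-w)\ge c|w-w'|^2$. Adding these inequalities shows that $\phi_1$ satisfies the first inequality of (9) on bounded sets, and the second globally. By (10) with $\rho=|x-x'|^{1/b}$,

$$|\nabla_y\phi_1(x,y)-\nabla_y\phi_1(x',y)|\le C|x-x'|^{1/b'}. \tag{15}$$

From (13) and (14) we obtain, for $s\in X$ and $|x-s|\le1$,

$$-|y-y(s)|^b\le\phi_1(x,y)-f(s)+3|x-s|\le C|x-s|^{1-\gamma}|y-y(s)|+C|x-s|^{(1-\gamma)b'}. \tag{16}$$

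Here $(1-\gamma)b'>1$ because $\gamma<1/b$. Therefore $\phi_1$ satisfies (12). Taking $x=s$ shows that $\phi_1(s,\cdot)$ attains its maximum $f(s)$ at $y(s)$.

*Step 3: smoothing in $x$ outside $Z$.* Fix an integer $k\ge b'$ and set

$$\Psi(x,y,\sigma)=\int\phi_1(x+\sigma^k\xi,y)\,\omega(\xi)\,d\xi,\qquad0\le\sigma\le1.$$

For $\sigma>0$ this function is $C^1$. With $\omega_1=-\operatorname{div}(\xi\omega)$, which has integral zero,

$$\partial_\sigma\Psi=\frac k\sigma\int\big[\phi_1(x+\sigma^k\xi,y)-\phi_1(x,y)\big]\,\omega_1(\xi)\,d\xi.$$

Differentiating once more, and using (15) and the Lipschitz bound in $x$, gives

$$|\partial_\sigma\Psi|\le C\sigma^{k-1},\qquad|\partial^2_\sigma\Psi|\le C,\qquad|\partial_\sigma\nabla_y\Psi|\le C\sigma^{k/b'-1}\le C. \tag{17}$$

We next choose $\sigma$ as a function of $[x,y]$. Enumerate the pairs $(U_j,K_j)$ of balls with rational centres and positive rational radii such that $U_j\subset E_n$ is open, $K_j\subset E_m$ is closed with centre in $B$, and $y(U_j\cap X)\subset K_j$. Let $\beta_j\ge0$ be smooth and positive exactly on $U_j$. Put $\theta_j(y)=\operatorname{dist}(y,K_j)^3$ and

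$$\sigma(x,y)=\sum_jc_j\,\beta_j(x)\,\theta_j(y).$$

Take the $c_j>0$ so small that the series converges in $C^2$ on $E_n\times B$ and $\sigma\le1$ there. By continuity of $y(\cdot)$, the zero set of $\sigma$ is exactly $Z$.

Suppose $K_j$ has radius $r_j$, and $y\in B$ is at distance $\rho>r_j$ from its centre. Then $|\nabla\theta_j|=3(\rho-r_j)^2$, and the eigenvalues of $D^2\theta_j$ are $6(\rho-r_j)$ and $3(\rho-r_j)^2/\rho$. Both are at least $|\nabla\theta_j|/\operatorname{diam}B$. Summing over $j$,

$$(D_y^2\sigma\,w,w)\ge c\,|\nabla_y\sigma|\,|w|^2\qquad\text{on }E_n\times B. \tag{18}$$

For a large constant $A\ge3$, define

$$\phi(x,y)=\Psi(x,y,\sigma(x,y))-A\,\sigma(x,y).$$

This function is Lipschitz on $X\times B$ and $C^1$ outside $Z$. Moreover $\phi_1-(A+3)\sigma\le\phi\le\phi_1$. Since $\sigma$ and its gradient vanish on $Z$, the function $\phi$ satisfies (12), and $\phi(x,\cdot)$ attains its maximum $f(x)$ at $y(x)$.

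It remains to check (9), which also gives uniqueness of the maximizer. Fix $x\in X$, omit it from the notation, and write $H=\nabla_y\Psi$. Then

$$\nabla\phi(y)=H(y,\sigma(y))-\big(A-\partial_\sigma\Psi(y,\sigma(y))\big)\nabla\sigma(y).$$

By (17), this is $(b-1)$-Hölder. Put $w=y'-y$ and $y_\tau=y+\tau w$. Then

$$\begin{aligned}(\nabla\phi(y)-\nabla\phi(y'),w)={}&\big(H(y,\sigma(y))-H(y',\sigma(y)),w\big)+\big(H(y',\sigma(y))-H(y',\sigma(y')),w\big)\\&+\Big[\big(A-\partial_\sigma\Psi(y_\tau,\sigma(y_\tau))\big)\,(\nabla\sigma(y_\tau),w)\Big]_{\tau=0}^{\tau=1}.\end{aligned}$$

The first term is at least $c|w|^a$, by Step 2. Put $\mathcal I=|w|^2\int_0^1|\nabla\sigma(y_\tau)|\,d\tau$. The second term is at least $-C\mathcal I$, by (17). The third is the increment of a Lipschitz function of $\tau$. Differentiating it and using (17) and (18) shows that it is at least $(c(A-C)-C)\mathcal I$. These constants do not depend on $A$, so (9) holds for large $A$.

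Finally, the right side of (2) equals $-3|g|$, while every difference quotient of $f$ is at least $-|g|$. ∎

*Remark 3.* Take $a=2$ and $b$ close to $1$. Then $\alpha$ can be arbitrarily close to $1$, and every hypothesis of [1, Theorem 2] holds except Condition 2. Thus the rate $O(t)$ in that condition cannot be replaced by $O(t^\alpha)$ for any $\alpha<1$, even for strongly concave problems.

The dimension in Theorem 3 is a multiple of $n$ that depends on the exponents. We have not determined its least value.

## 5. SMOOTH STRONGLY CONCAVE CASE

We turn to the remaining type $(2,2)$, and now allow a moving feasible set and a finite minimum in the objective. Let $\Omega\subset E_n$ be open, and let $B\subset E_m$ be bounded, open and convex. Let $I\ne\emptyset$ and $J$ be disjoint finite sets, and let $\phi_i$, $i\in I\cup J$, be Lipschitz on $\Omega\times B$. Consider (1) with

$$\phi=\min_{i\in I}\phi_i,\qquad G(x)=\{y\in B:\ \phi_j(x,y)\ge0\ \ \forall j\in J\}.$$

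*Condition A.* Each $\phi_i(\cdot,y)$ is directionally differentiable.

*Condition B.* Each $\phi_i(x,\cdot)$ is concave with a Lipschitz gradient, and is strongly concave if $i\in I$. The constants do not depend on $x$.

*Condition C.* All the sets $G(x)$ lie in one compact subset of $B$. For every $x$ there is a $y\in B$ with $\phi_j(x,y)>0$ for all $j\in J$.

There is then a unique maximizer $y(x)$. Call $i\in I$ *active* if $\phi_i(x,y(x))=f(x)$, and call $j\in J$ *active* if $\phi_j(x,y(x))=0$. Let $\Lambda(x)$ be the set of vectors $\lambda\ge0$, supported on the active indices, such that

$$\sum_{i\in I}\lambda_i=1,\qquad\sum_{i\in I\cup J}\lambda_i\nabla_y\phi_i(x,y(x))=0.$$

It is nonempty by the Kuhn–Tucker theorem.

A set $P$ is *porous at* $x$ if $\limsup_{x'\to x}\operatorname{dist}(x',P)/|x'-x|>0$. It is *porous* if it is porous at each of its points, and *σ-porous* if it is a countable union of porous sets. Every σ-porous set is null and of first category.

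**Theorem 4.** *Under Conditions A–C, the following holds for all $x\in\Omega$ outside a σ-porous set. The function $f$ is differentiable at $x$, formula (2) holds for every $g$, and*

$$(\nabla f(x),g)=\sum_{i\in I\cup J}\lambda_i\,\phi_i'(x,y(x);g,0)\qquad\forall g\in E_n,\ \ \forall\lambda\in\Lambda(x). \tag{19}$$

*Proof.* At each $x$ select $\lambda(x)\in\Lambda(x)$. If $f$ is differentiable at $x$ and some multiplier violates (19), select such a multiplier. It is then enough to prove differentiability and (19) for the selection. Put

$$\mathcal L_x(x',y)=\sum_i\lambda_i(x)\phi_i(x',y),\qquad\ell_x(g)=\sum_i\lambda_i(x)\phi_i'(x,y(x);g,0).$$

The function $\mathcal L_x(x,\cdot)$ is stationary at $y(x)$, and attains there its maximum $f(x)$ over $B$. Evaluating it at a Slater point shows that the multipliers are locally bounded. Then

$$f(x')\le\mathcal L_x(x',y(x'))\le f(x)+C|x'-x|,$$

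so $f$ is locally Lipschitz. Since $\Omega$ is a countable union of small balls, we may assume that both bounds are uniform.

*Step 1: the exceptional set.* For each $\eta\in\{1,\frac12,\frac13,\dots\}$, partition $\Omega$ into countably many sets $P$ such that, for all $x,x'\in P$:

* $\lambda(x)$ and $\lambda(x')$ have the same support and differ by at most $\eta$;
* $|\ell_x(g)-\ell_{x'}(g)|\le\eta|g|$ for all $g$;
* $|\mathcal L_x(x',y(x))-f(x)-\ell_x(x'-x)|\le\eta|x'-x|$.

The second requirement can be met because the space of continuous functions on the sphere is separable. For the third, the difference quotients at $x$ converge uniformly on the sphere. We may therefore group points according to a radius $1/k$ within which the estimate holds, and use pieces of diameter at most $1/k$.

The points at which their own piece is porous, for at least one $\eta$, form a σ-porous set. Fix $\bar x$ outside this set. Write $\bar y=y(\bar x)$, $\ell=\ell_{\bar x}$ and $\mathcal L=\mathcal L_{\bar x}$. For a given $\eta$, let $P$ be the piece containing $\bar x$. Then $\operatorname{dist}(x,P)=o(|x-\bar x|)$ as $x\to\bar x$. The constants below do not depend on $\eta$.

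*Step 2: estimates on $P$.* Let $x,x',x''\in P$. Equality of supports gives $\mathcal L_x(x',y(x'))=f(x')$. The three requirements then yield

$$\mathcal L_x(x'',y(x'))=f(x')+\ell(x''-x')+O(\eta|x''-x'|). \tag{20}$$

Take $x''=x$ and expand $\mathcal L_x(x,\cdot)$ about $y(x)$. By Condition B,

$$f(x)-f(x')-\ell(x-x')=\theta\,|y(x)-y(x')|^2+O(\eta|x-x'|), \tag{21}$$

where $\theta$ lies between two fixed positive constants. Put $\kappa(g)=-\ell(g)-\ell(-g)$. Adding (21) to the same relation with $x$ and $x'$ exchanged gives

$$\kappa(x-x')=(\theta+\theta')\,|y(x)-y(x')|^2+O(\eta|x-x'|). \tag{22}$$

*Step 3: $\kappa\le0$.* Suppose that $\kappa(g)>0$ for a unit vector $g$. Choose a small $\delta>0$, then $\eta\le\delta^{m+1}$, and then a small $r>0$. For $i=0,\dots,m$ put $r_i=\delta^{2i}r$, and choose $x_i\in P$ with $|x_i-\bar x-r_ig|\le\eta r_i$. Define vectors of $E_m$ by

$$u_i=\frac{y(x_i)-\bar y}{\sqrt{r_i}},\qquad\xi_i=\frac{\nabla_y\mathcal L(x_i,\bar y)}{\sqrt{r_i}}.$$

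By (22), $c\le|u_i|\le C$. Apply (10) with $b=2$ and $\rho=\sqrt{r_i}$ to $\mathcal L(x_i,\cdot)-\mathcal L(\bar x,\cdot)$. Since $\nabla_y\mathcal L(\bar x,\bar y)=0$, this gives $|\xi_i|\le C$. These constants may depend on $\kappa(g)$, but not on $\delta,\eta,r$.

By Condition B,

$$\mathcal L(x_i,y(x_j))-\mathcal L(x_i,\bar y)=\sqrt{r_ir_j}\,(\xi_i,u_j)-\theta_{ij}\,r_j|u_j|^2,\qquad c\le\theta_{ij}\le C. \tag{23}$$

For $j\ge i$, relation (20) shows that the left side equals

$$f(x_j)-f(\bar x)+\ell(x_i-x_j)-\ell(x_i-\bar x)+O(\eta r_i).$$

If $j=i$, this is at least $-C\eta r_i$, by (21). Hence $(\xi_i,u_i)\ge c$ when $\delta$ is small. If $j>i$, it is $O(r_j+\eta r_i)$, because $f$ and $\ell$ are Lipschitz. Hence

$$|(\xi_i,u_j)|\le C\Big(\sqrt{r_j/r_i}+\eta\sqrt{r_i/r_j}\Big)\le C\delta\qquad(j>i).$$

The matrix with entries $(\xi_i,u_j)$ has order $m+1$ and bounded entries. Its diagonal entries are at least $c$, and the entries above the diagonal are $O(\delta)$. For small $\delta$ its determinant is therefore nonzero. But its rank is at most $m$, since the vectors lie in $E_m$. This contradiction proves that $\kappa\le0$.

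*Step 4: conclusion.* Now (22) gives $|y(x)-y(x')|^2=O(\eta|x-x'|)$ on $P$, and (21) becomes

$$f(x)-f(x')=\ell(x-x')+O(\eta|x-x'|).$$

Approximate $\bar x+rg$ and $\bar x+rg'$ by points of $P$ to within $o(r)$. Letting $r\to+0$ and then $\eta\to0$, we obtain

$$\lim_{r\to+0}\frac{f(\bar x+rg)-f(\bar x+rg')}r=\ell(g-g').$$

Taking $g'=0$ gives $f'(\bar x;g)=\ell(g)$. It then follows that $\ell(g)-\ell(g')=\ell(g-g')$, so $\ell$ is linear. Since $f$ is Lipschitz, it is differentiable at $\bar x$, and (19) holds.

It remains to derive (2). By (10), each $\nabla_y\phi_i$ is continuous in $x$. Therefore

$$\phi_i'(\bar x,\bar y;g,q)=\phi_i'(\bar x,\bar y;g,0)+(\nabla_y\phi_i(\bar x,\bar y),q).$$

By Slater's condition, $\Gamma(\bar y)$ is the nonempty set of $q$ for which this expression is nonnegative for all active indices in $J$. Also, $\phi'(\bar x,\bar y;g,q)$ is its minimum over the active indices in $I$. By linear programming duality, the right side of (2) equals

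$$\min_{\lambda\in\Lambda(\bar x)}\sum_i\lambda_i\,\phi_i'(\bar x,\bar y;g,0).$$

By (19), this is $f'(\bar x;g)$. ∎

**Corollary.** *Let $1<b\le2\le a$. Consider maxima, over a closed ball in some $E_m$, of Lipschitz quasidifferentiable functions that have type $(a,b)$ on a larger open ball. These maxima include every Lipschitz function on $X$ if and only if $(a,b)\ne(2,2)$.*

*Proof.* Sufficiency follows from Theorem 3 by scaling. For type $(2,2)$, Theorem 4 applies with a single quadratic constraint, so the maximum is differentiable outside a set of first category. A typical $f\in\mathcal F$ has a residual set of peaks, and it is not differentiable at any of them. ∎

*Remark 4.* Decompositions like that in Step 1 are standard in the study of σ-porous exceptional sets; see Preiss and Zajíček [18]. The additional ingredient is Step 3. It shows that a kink in $x$ persisting along the maximizers would force their increments at $m+1$ different scales to be linearly independent. In the setting of [7], such kinks are excluded by hypothesis.

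*Example 1.* The exceptional set in Theorem 4 can contain any nonempty compact porous set $P$, even when $m=1$ and $\phi$ is everywhere differentiable.

Let $\Omega$ be a ball containing $P$, and let $d$ be a regularized distance to $P$. Choose $\zeta\in C_c^\infty(E_1)$ with $\zeta(0)=0$, $\zeta'(0)\ne0$ and $|\zeta''|\le1$. Put

$$\phi(x,y)=-y^2+d(x)\,\zeta\big(y/\sqrt{d(x)}\big),$$

where the second term is zero for $x\in P$. Let $G$ be a sufficiently large interval centred at $0$.

The function $\phi$ is Lipschitz on bounded sets, and $-3\le\phi_{yy}\le-1$. It is smooth near every point outside $P\times\{0\}$. At points of $P\times\{0\}$ its derivative is zero, since the second term is $O(\sqrt{d(x)}\,|y|)$. Thus Conditions A–C hold, and the right side of (2) vanishes for $x\in P$.

On the other hand, $f=\zeta_0d$ with $\zeta_0=\max_t(\zeta(t)-t^2)>0$. By porosity, this Lipschitz function does not have derivative zero at any point of $P$. So at every point of $P$, formula (2) fails in some direction.
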